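# Steady states and transient error in the jump-diffusion approximation of a double-ended queue with catastrophes and repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a double-ended queue start empty, have arbitrary positive, non-explosive, state-dependent rates, and undergo Poisson catastrophes followed by exponential repairs. We compare it with a Wiener process subject to the same catastrophes and repairs. Suppose that the two steady-state laws are within Kolmogorov distance $\delta$ at two catastrophe rates $\nu_1<\nu_2$. We prove that, for any catastrophe rate $\nu$, the laws at time $t$ are then within $C\min\{1,\delta/t+\delta^\gamma\}$. The constant $C$ does not depend on the queue, and the explicit exponent $\gamma\le1$ equals $1$ exactly when $\nu\ge\nu_2$. For $\nu\ne\nu_1$, two examples show that the worst error from time $t$ onwards has exactly this order. One rate does not suffice. Moreover, any given finite set of rates fails for some jump-diffusion with arbitrarily small smooth drift.

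## 1 Introduction

Queues with catastrophes are often replaced, in heavy traffic, by diffusions with jumps. Di Crescenzo et al. (2003) did this for the $M/M/1$ queue. Di Crescenzo et al. (2012) treated a double-ended queue with constant rates, catastrophes and repairs, and obtained a Wiener process with jumps. They checked that the Laplace transforms converge, and illustrated the accuracy by tabulating the two steady-state laws at one catastrophe rate. Related approximations cover Ehrenfest rates (Dharmaraja et al. 2015), time-dependent rates (Di Crescenzo et al. 2018) and a quasi birth-death process (Di Nunno et al. 2025). These works start from assumptions on the transition rates. So do the steady-state error bounds of Gurvich (2014) and Braverman et al. (2016) for other queues.

We ask how far the approximation of Di Crescenzo et al. (2012) extends when no form or regularity is imposed on the rates, and how much a comparison of steady states can certify. Let the Wiener process have drift $m$ and infinitesimal variance $\sigma^2>0$. Consider all non-explosive queues with positive rates, started at zero, whose steady states at catastrophe rates $\nu_1<\nu_2$ are within Kolmogorov distance $\delta\le1$ of those of the jump-diffusion. We show that, at any catastrophe rate $\nu\neq\nu_1$, their worst Kolmogorov error over times $t\ge t_0$ has the exact order

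$$
\min\Big\{1,\ \frac{\delta}{t_0}+\delta^{\gamma}\Big\},\qquad
\gamma=\min\left\{1,\ \frac{\sqrt{m^2+2\sigma^2\nu}-|m|}{\sqrt{m^2+2\sigma^2\nu_2}-|m|}\right\}.
$$

The upper bound also holds for $\nu=\nu_1$. Consequently, the transient laws of a sequence of queues converge to those of the jump-diffusion if and only if the steady states converge at two rates. Note that extrapolating to $\nu>\nu_2$ costs only a constant factor, whereas interpolating between $\nu_1$ and $\nu_2$ costs a power of $\delta$.

The closest earlier work concerns identification. A scalar diffusion is determined by its invariant density and one eigenpair (Hansen et al. 1998). Recovering its coefficients in this way is ill-posed, and Gobet et al. (2004) found the minimax rates under Sobolev and ellipticity assumptions. Cox et al. (2011) constructed martingale diffusions with a given law at one exponential time. Newton and Vega Coso (2026) showed that exit profiles at two reset rates determine drift and diffusivity; see arXiv:2612.37289 for minimax reconstruction from finite data. The idea that two rates determine two coefficients is therefore not new. Our contribution is a sharp stability estimate for the transient law that requires no a priori bound on the coefficients. We use Stieltjes functions and Riccati equations, which are classical in the spectral theory of birth-death processes and diffusions (see Kasahara 1975).

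Section 2 describes the discrete model and derives an equation for its steady-state tails. Section 3 proves the upper bound and the matching lower bound. Section 4 shows that neither the second rate nor the Wiener form of the limit can be dropped from the hypotheses.

## 2 Discrete model with state-dependent rates

By a *queue* we mean a mesh $\varepsilon>0$ together with birth and death rates $\lambda_n,\mu_n>0$, $n\in\mathbb Z$. We require that the corresponding birth-death process $\widetilde N(t)$, started at $0$, does not explode.

The process $N(t)$ starts at $0$ and moves like $\widetilde N(t)$, except that at rate $\nu>0$ it enters a failure state $F$. From $F$ it returns to $0$ at rate $\eta>0$. Events such as $\{N(t)>n\}$ are understood to exclude $F$.

### 2.1 Transient and steady-state probabilities

The failure probability is $q(t)=\frac{\nu}{\eta+\nu}(1-e^{-(\eta+\nu)t})$. Write $\widetilde P_n(t)=P\{\widetilde N(t)=n\}$. Conditioning on the last repair, as in Di Crescenzo et al. (2012), gives

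$$
P\{N(t)=n\}=e^{-\nu t}\widetilde P_n(t)+\eta\int_0^t q(t-s)e^{-\nu s}\widetilde P_n(s)\,ds. \tag{2.1}
$$

Set
$$\pi_n(z)=z\int_0^\infty e^{-zt}\widetilde P_n(t)\,dt,\qquad u_n(z)=\sum_{j>n}\pi_j(z).$$
For $z>0$, $\{\pi_n(z)\}$ is the steady-state law at catastrophe rate $z$, conditional on the system being in operation. It does not depend on $\eta$. From (2.1), for $\operatorname{Re}z>\nu$,

$$
\int_0^\infty e^{-(z-\nu)t}P\{N(t)=n\}\,dt=T(z)\pi_n(z),\qquad T(z)=\frac{z-\nu+\eta}{(z-\nu)(z+\eta)}. \tag{2.2}
$$

For $n\ge0$, the net number of crossings of the edge $(n,n+1)$ by time $t$ is $\mathbf 1\{\widetilde N(t)>n\}$. Taking expectations and transforms yields

$$
\lambda_n\pi_n(z)-\mu_{n+1}\pi_{n+1}(z)=z\,u_n(z). \tag{2.3}
$$

A *Stieltjes function* is a nonzero function $S(z)=s_0+\int_{[0,\infty)}(z+s)^{-1}\varrho(ds)$, with $s_0\ge0$ and $\varrho$ a positive measure. Let $\mathcal C_z$ be the convex cone spanned by $1$ and $z$. For $|\arg z|\le\phi<\pi$ we have the following elementary facts.

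- **(S1)** On $(0,\infty)$, $S(z)$ is nonincreasing and $zS(z)$ is nondecreasing.
- **(S2)** A sum of elements of $\mathcal C_z$, or of its conjugate, has modulus at least $\cos(\phi/2)$ times the sum of their moduli.
- **(S3)** $1/S(z)\in\mathcal C_z$, and $|S(z)|/S(|z|)$ lies between positive constants depending only on $\phi$.

**Proposition 2.1.** *For $n\ge0$, $S_n=u_n/\pi_n$ is a Stieltjes function. It depends only on the rates across the edges $(j,j+1)$ with $j\ge n$.*

**Proof.** Let $\tau$ be the first-passage time of $\widetilde N$ from $n+1$ to $n$. Decomposing at the last visit to $n$ gives $S_n(z)=\lambda_n\int_0^\infty e^{-zt}P\{\tau>t\}\,dt$. It thus suffices that $P\{\tau>t\}$ be completely monotone, which is classical (Keilson 1979).

Indeed, reflect the process at a finite upper level. The density of $\tau$ is then $\mu_{n+1}$ times a diagonal transition probability of a finite reversible killed chain. Hence it is a positive combination of decaying exponentials. Non-explosion allows us to let the level tend to infinity. $\square$

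A superscript $-$ denotes the corresponding quantity for $-\widetilde N$. Thus $u_0^-=\sum_{j<0}\pi_j$. We have

$$
\pi_0=\frac1{1+S_0+S_0^-},\qquad u_0=S_0\pi_0,\qquad u_n=\frac{u_{n-1}}{1+1/S_n}\quad(n\ge1). \tag{2.4}
$$

All these functions therefore extend analytically to $\mathbb C\setminus(-\infty,0]$. By (S2), $|u_0(z)|\le1/\cos(\phi/2)$ for $|\arg z|\le\phi$.

### 2.2 A Riccati equation for the tails

We measure position by means of the steady state at a reference rate $\nu_1$. Fix $\theta_1>0$, and define $0=y_0<y_1<\cdots\to\infty$ by
$$u_n(\nu_1)=u_0(\nu_1)e^{-\theta_1y_n}.$$
Let $U(y,z)$ equal $u_n(z)$ at $y_n$ and be affine in $e^{-\theta_1y}$ on each $[y_{n-1},y_n]$. Then $U(y,\nu_1)=u_0(\nu_1)e^{-\theta_1y}$.

On $(y_{n-1},y_n]$ we have $U=u_n+s\pi_n$, where $s=s(y)\in[0,1)$ does not depend on $z$. Taking left derivatives,

$$
\Psi(y,z):=-\frac{\partial_yU(y,z)}{U(y,z)}=\theta_1\frac{s+S_n(\nu_1)}{s+S_n(z)}. \tag{2.5}
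$$

Define $\Psi(0,z)$ by the last expression with $n=s=0$. For every $y\ge0$, the function $1/\Psi(y,\cdot)$ is Stieltjes and $\Psi(y,\nu_1)=\theta_1$.

**Proposition 2.2.** *Let $\kappa=\theta_1/\nu_1$. Between the points $y_n$,*
$$\partial_y\Psi=\Psi(\Psi-\theta_1). \tag{2.6}$$
*For each $n\ge0$ there is $\beta_n\in(0,1)$, independent of $z$, such that*
$$\Psi(y_n,z)-\kappa z=\beta_n\,[\Psi(y_n+,z)-\kappa z]. \tag{2.7}$$

**Proof.** Between the points $y_n$ we have $\partial_y^2U=-\theta_1\partial_yU$, which gives (2.6).

By (2.5), $\Psi(y_n,z)$ and $\Psi(y_n+,z)$ are positive constant multiples of $\pi_n/u_n$ and $\pi_{n+1}/u_n$, respectively. Hence (2.3) reads $\Psi(y_n,z)=b_nz+\beta_n\Psi(y_n+,z)$ with $b_n,\beta_n>0$. Setting $z=\nu_1$ gives $b_n=(1-\beta_n)\kappa$. $\square$

## 3 Error of the jump-diffusion approximation

Let $\widetilde X(t)$ be a Wiener process started at $0$, with drift $m\in\mathbb R$. By rescaling space we take its infinitesimal variance to be $1$. Let $X(t)$ be obtained from it by the same catastrophes and repairs, so that the analogues of (2.1) and (2.2) hold. Put
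$$w=w(z)=\sqrt{m^2+2z},\qquad \theta=\theta(z)=w-m,\qquad\theta^-=w+m,$$
so that $\theta\theta^-=2z$. At catastrophe rate $z$, the steady-state density given operation is $W_z(x)=(z/w)e^{mx-w|x|}$ (Di Crescenzo et al. 2012, Theorem 3.4). Its right tail is

$$
v(x,z)=\frac{\theta^-}{2w}\,e^{-\theta x},\qquad x\ge0. \tag{3.1}
$$

The steady-state and transient errors of a queue are

$$
\delta_N(z)=\sup_x\Big|\sum_{n\varepsilon\le x}\pi_n(z)-\int_{-\infty}^xW_z\Big|,\qquad
K_N(t)=\sup_x\big|P\{\varepsilon N(t)\le x\}-P\{X(t)\le x\}\big|.
$$

Fix $0<\nu_1<\nu_2$. For $0<\delta\le1$ we consider the queues satisfying

$$
\delta_N(\nu_1)\le\delta,\qquad\delta_N(\nu_2)\le\delta. \tag{3.2}
$$

Set $\theta_i=\theta(\nu_i)$, and use this $\theta_1$ in Section 2.2. For $z>0$ let

$$
\gamma(z)=\min\Big\{1,\frac{w(z)-|m|}{w(\nu_2)-|m|}\Big\}.
$$

All constants $c,C,c_i>0$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $m,\nu_1,\nu_2,\nu,\eta$. Every estimate for the right tail has a counterpart for the left tail, obtained by replacing $m$ with $-m$.

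### 3.1 Steady-state tails at complex rates

Let $\xi$ be either $\nu$ or $\max\{\nu,\nu_2\}$, and put
$$k=\theta(\xi),\qquad\Delta=\delta^{\gamma(\xi)}\ge\delta,\qquad\Delta_y=\Delta e^{ky},\qquad\ell=\sqrt\Delta .$$
For either sign of $m$ we have $k/\theta_2\ge\gamma(\xi)$. Throughout this subsection $\Delta$ is smaller than a suitable constant. Define
$$a(y)=\Psi(y,\nu_2)-\theta_2,\qquad A(y)=\int_0^ya(s)\,ds .$$

**Lemma 3.1.** *There is $c_0$ such that, whenever $\Delta_y\le c_0$,*
$$|A(y)|\le C\Delta_y,\qquad a(y)\ge-C\sqrt{\Delta_y},\qquad\text{and}\qquad |a(y)|\le C\sqrt{\Delta_y}\ \text{ if }y\ge\ell .$$
*Moreover, $\int_0^\ell|a|\le C\Delta$, and $|a(y')|\le|a(y)|+C\ell$ for $0\le y\le y'\le\ell$.*

**Proof.** By (3.2), both $u_{n-1}(\nu_i)$ and $u_n(\nu_i)$ are within $\delta$ of $v(n\varepsilon,\nu_i)$. Hence, for $y\in[y_{n-1},y_n]$,
$$e^{-\theta_1y}=e^{-\theta_1n\varepsilon}+O(\delta),\qquad e^{-\theta_2y-A(y)}=e^{-\theta_2n\varepsilon}+O(\delta).$$
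Raising the first relation to the power $\theta_2/\theta_1>1$ and comparing with the second gives $|e^{-A(y)}-1|\le C\delta e^{\theta_2y}$. Also,
$$(\delta e^{\theta_2y})^{\min\{1,k/\theta_2\}}\le\Delta_y\le1,$$
so $\delta e^{\theta_2y}\le\Delta_y$. This proves the bound on $A$.

By (S1), $\theta_1\le\Psi(y,\nu_2)\le\kappa\nu_2$. By Proposition 2.2, the function $a$ therefore has a bounded derivative between the points $y_n$ and only downward jumps. Thus

$$a(y')\le a(y)+C(y'-y),\qquad 0\le y\le y'. \tag{3.3}$$

Integrating (3.3) gives
$$\frac{A(y+h)-A(y)}h-Ch\le a(y)\le\frac{A(y)-A(y-h')}{h'}+Ch'.$$
Take $h=\sqrt{\Delta_y}$, lowering $c_0$ so that the bound on $A$ applies at $y+h$. For $y\ge\ell$ take $h'=\min\{y,h\}\ge ch$. This gives the pointwise bounds on $a$.

On $[0,\ell]$ we now have $|a|\le a+C\ell$. The last two claims follow from this inequality, the bound on $A(\ell)$, and (3.3). $\square$

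We parametrize complex rates by $\zeta=w(z)-w(\xi)$, so that
$$\theta=k+\zeta,\qquad z-\xi=w(\xi)\zeta+\zeta^2/2.$$
With $\rho=(w(\xi)-|m|)/4$, let $\Sigma=\Sigma_0\cup\Sigma_1$, where
$$\Sigma_0=\{z:|\zeta|\le\rho\},\qquad\Sigma_1=\{z:\operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le w(\xi)+\sqrt3\operatorname{Re}\zeta\}.$$
The set $\Sigma_1$ contains the half-plane $\operatorname{Re}z\ge\xi$. On $\Sigma$ we have $\operatorname{Re}w\ge|m|+3\rho$, and $|\arg z|\le2\pi/3+o(1)$ at infinity. Hence $\Sigma$ lies in a fixed sector $|\arg z|\le\phi<\pi$. Writing $L=|z|^{1/2}$, we have on $\Sigma$

$$
L\ge c,\qquad |w|\asymp|\theta|\asymp|\theta^-|\asymp L,\qquad 2\operatorname{Re}w-k\ge cL,\qquad\operatorname{Re}\zeta\ge cL-C. \tag{3.4}
$$

Also $\theta,\theta^-\in\mathcal C_z$, since their arguments have the same sign and add up to $\arg z$.

We now combine the rates $z$ and $\nu_2$ so that the unknown numbers $\beta_n$ act only as contractions. A direct computation gives
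$$\kappa z-\theta=\frac{\theta(\theta-\theta_1)}{\theta_1+2m}.$$
Put

$$
a_*=\kappa\nu_2-\theta_2>0,\qquad p(y)=\frac{a(y)}{a_*}\le1,\qquad R=\frac{\kappa z-\theta}{a_*}=\frac{\theta(\theta-\theta_1)}{\theta_2(\theta_2-\theta_1)}=O(L^2),
$$

and
$$D(y)=\Psi(y,z)-\theta-Ra(y)=[\Psi(y,z)-\kappa z]-R\,[\Psi(y,\nu_2)-\kappa\nu_2].$$
By (2.7),

$$D(y_n)=\beta_nD(y_n+),\qquad 1-p(y_n)=\beta_n[1-p(y_n+)]. \tag{3.5}$$

Between the points $y_n$, Eq. (2.6) gives

$$D'=(2\theta-\theta_1+2Ra+D)D+B,\qquad B=2R(\theta-\theta_2)a+R(R-1)a^2. \tag{3.6}$$

**Proposition 3.1.** *There is $c_1$ such that, for $z\in\Sigma$ and $L^2\Delta_y\le c_1$,*

$$
|D(y)|\le\begin{cases}CL^3\Delta_y,& y\ge\ell,\\ CL^2\Delta\,(L+L^2|a(y)|),& y\le\ell.\end{cases} \tag{3.7}
$$

**Proof.** *The range $y\ge\ell$.* Define $Y$ by $L^2\Delta_Y=c_*$, where $c_*$ is small and will be fixed below. Until then, no constant depends on $c_*$. We shall take $c_1\le e^{-k}c_*$, so that $Y\ge y+1$.

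On $[\ell,Y]$, Lemma 3.1 gives $|a|\le C\sqrt{c_*}/L$. In particular $|p|\le1/2$. By (3.5), the function $r=D/(1-p)$ is continuous there. Since $p'=\theta_1+2m+O(|a|)$ by (2.6), Eq. (3.6) becomes

$$r'=2wr+r^2+2R(\theta-\theta_2)a+O\big(L^2|a||r|+|a||r|^2+L^4a^2\big). \tag{3.8}$$

Next,
$$(1-p)(r+2w)=\Psi+\theta^--Ra-2pw.$$
The first two terms on the right lie in $\mathcal C_z$, and the others are $O(\sqrt{c_*}L)$. By (S2), $|r+2w|\ge c(|\Psi|+L)$. Since $|r|\le C(|\Psi|+L)$, the function
$$Z=\frac r{r+2w}$$
satisfies $|Z|\le C$ on $[\ell,Y]$.

We have $Z'=(1-Z)^2r'/(2w)$. With $Q=R(\theta-\theta_2)/w=O(L^2)$, Eq. (3.8) yields
$$Z'=2wZ+Qa+O(L^2|a||Z|+L^3a^2).$$
By Lemma 3.1, the function $V=Z-QA$ is bounded and satisfies
$$V'=2wV+O(\sqrt{c_*}\,L|V|+L^3\Delta_y).$$
Using (3.4), fix $c_*$ so small that $|V|'\ge(k+cL)|V|-CL^3\Delta_y$ almost everywhere. Integration backwards from $Y$ gives
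$$|V(y)|\le Ce^{-k(Y-y)}+CL^2\Delta_y\le CL^2\Delta_y,$$
because $e^{-k(Y-y)}=L^2\Delta_y/c_*$. Hence $|Z|\le CL^2\Delta_y$.

For small $c_1$ this is at most $1/2$ whenever $L^2\Delta_y\le e^kc_1$, a range that includes $y=\ell$. The first bound now follows from $r=2wZ/(1-Z)$.

*The range $y\le\ell$.* Put $I(y)=\int_y^\ell|D|$. By (3.5), crossing a point $y_n$ backwards does not increase $|D|$. Moreover, $\int_0^\ell(L+L^2|a|)\le C$. Gronwall's inequality applied to (3.6) therefore gives
$$|D(y)|\le Ce^{I(y)}\Big(|D(\ell)|+\int_y^\ell|B|\Big).$$
By Lemma 3.1,
$$\int_y^\ell|B|\le CL^3\Delta+CL^4\Delta(|a(y)|+\ell).$$
Since $L\ell\le1$, the second bound in (3.7) holds as long as $I(y)\le1$. Integrating that bound gives $I(y)\le CL^2\Delta<1$ for small $c_1$. By continuity of $I$, it holds on all of $[0,\ell]$. $\square$

The value $a(0)$ need not be small, because the queue may have a bottleneck next to the origin. The next proposition shows that this does not affect how the mass is divided between the two half-lines. Its proof relies on the fact that $\theta^--\theta$ is constant.

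**Proposition 3.2.** *After lowering $c_1$, for $z\in\Sigma$ and $L^2\Delta\le c_1$ we have*
$$u_0(z)=v(0,z)\,[1+O(L^2\Delta)].$$

**Proof.** Put $\alpha=a(0)/\theta_2$ and $\omega=[w-w(\nu_1)]/[w(\nu_2)-w(\nu_1)]$. Note that $\omega=O(L)$ is the same for both half-lines. With $p=p(0)$,
$$\theta+Ra(0)=\theta(1+\omega\alpha)=(1-p)\theta+p\kappa z .$$
This quantity has modulus at least $c(L+L^2|a(0)|)$. For $0\le p\le1$ this follows from (S2). For $p<0$ it follows from $|p|\le C\ell$ and $L\ell\le\sqrt{c_1}$. Thus (3.7) gives

$$\Psi(0,z)=\theta(1+\omega\alpha)[1+O(L^2\Delta)],\qquad|1+\omega\alpha|\ge c, \tag{3.9}$$

and likewise on the left half-line.

By (2.5), and by (3.2) at the rate $\nu_1$,

$$\frac{u_0^-(z)}{u_0(z)}=\frac{\theta^-(\nu_1)u_0^-(\nu_1)}{\theta_1u_0(\nu_1)}\,\frac{\Psi(0,z)}{\Psi^-(0,z)}=[1+O(\delta)]\frac{\Psi(0,z)}{\Psi^-(0,z)} . \tag{3.10}$$

At $z=\nu_2$, Eqs. (3.2) and (3.10) give $(1+\alpha)/(1+\alpha^-)=1+O(\delta)$. Since $\alpha^-$ is bounded, $\alpha-\alpha^-=O(\delta)$. For general $z$, Eqs. (3.9) and (3.10) now yield
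$$u_0^-/u_0=(\theta/\theta^-)[1+O(L^2\Delta)].$$

Finally, $\pi_0(\nu_1)\le2\delta$, so (S1) and (S3) give $|1/S_0(z)|\le CL^2\delta$. Therefore
$$\frac1{u_0}=1+\frac{u_0^-}{u_0}+\frac1{S_0}=\frac{2w}{\theta^-}+O(L^2\Delta).\qquad\square$$

Let $\bar y=\min\{y,1\}$ and $\tau(y)=\Delta+\bar y\sqrt{\Delta_y}$.

**Proposition 3.3.** *There is $c_2$ such that, whenever $\Delta_y\le c_2$,*

$$|U(y,z)-v(y,z)|\le C\Delta\, e^{-y\operatorname{Re}\zeta},\qquad z\in\Sigma_0, \tag{3.11}$$

$$|U(y,z)-v(y,z)|\le C\min\{1,\Delta|z|\}\,e^{C\tau(y)\max\{0,-\operatorname{Re}z\}},\qquad z\in\Sigma_1. \tag{3.12}$$

**Proof.** Suppose first that $L^2\Delta_y\le c_1$. We have
$$U(y,z)=u_0(z)\exp\Big\{-\theta y-RA(y)-\int_0^yD\Big\}.$$
By Lemma 3.1 and (3.7),
$$|RA(y)|+\int_0^y|D|\le CL^2\Delta_y(1+L\bar y).$$
Proposition 3.2 and the inequality $|e^s-1|\le|s|e^{|s|}$ then give
$$|U-v|\le CL^2\Delta\,(1+L\bar y)\exp\{Cc_1L\bar y-y\operatorname{Re}\zeta\}.$$
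The constants here remain valid when $c_1$ is lowered.

On $\Sigma_1$ we have $y\operatorname{Re}\zeta\ge\bar y(cL-C)$. For small $c_1$ the right-hand side is thus at most $CL^2\Delta$, which gives (3.12) in this case. Now fix $c_1$, and take $c_2\le c_0$ with $c_2\max_{\Sigma_0}|z|\le c_1$. The same estimate then gives (3.11).

It remains to treat $z\in\Sigma_1$ with $|z|\Delta_y>c_1$. Let $Y\in[0,y]$ be the least point with $|z|\Delta_Y\ge c_1$. Then

$$|U(Y,z)|+|v(Y,z)|\le C\min\{1,\Delta|z|\}. \tag{3.13}$$

For $Y=0$ this follows from the boundedness of $u_0$. For $Y>0$ it follows from the first case and $e^{-kY}=\Delta|z|/c_1$.

For $s\in[Y,y]$, the real rate $z'=c_1/\Delta_s$ lies in $[\xi,|z|]$. By (S1), (S3), and (3.7) applied at $z'$,
$$\frac{|\Psi(s,z)|}{|z|}\le C\frac{\Psi(s,z')}{z'}\le C\big(\sqrt{\Delta_s}+|a(s)|\big).$$
By Lemma 3.1, the integral of the right-hand side over $[Y,y]$ is at most $C\tau(y)$. Since $\Psi\in\mathcal C_z$,
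$$-\operatorname{Re}\Psi\le|\Psi|\max\{0,-\operatorname{Re}z\}/|z|.$$
Hence $|U(y,z)|\le|U(Y,z)|e^{C\tau(y)\max\{0,-\operatorname{Re}z\}}$. Together with $|v(y,z)|\le|v(Y,z)|$ and (3.13), this proves (3.12). $\square$

### 3.2 Upper bound for the transient error

**Theorem 3.1.** *Let $m\in\mathbb R$, $0<\nu_1<\nu_2$ and $\nu,\eta>0$. For $0<\delta\le1$, every queue satisfying (3.2) has*
$$K_N(t)\le C\Big(\frac\delta t+\delta^{\gamma(\nu)}\Big),\qquad t>0 .$$
*The constant does not depend on the mesh or on the birth and death rates.*

**Proof.** Take $\xi=\nu$ if $t\ge1$, and $\xi=\max\{\nu,\nu_2\}$ if $t<1$. In the second case $\Delta=\delta$. It suffices to prove $K_N(t)\le C\Delta(1+1/t)$, and we may assume that $\Delta(1+1/t)$ is small.

Let $G(y,t)$ interpolate the values $G(y_n,t)=P\{N(t)>n\}$ in the same way as $U$. Let $H(y,t)=P\{X(t)>y\}$. Both functions are bounded and continuously differentiable in $t>0$. By (2.2),

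$$G(y,t)-H(y,t)=\frac1{2\pi i}\int e^{(z-\nu)t}\,T(z)\,[U(y,z)-v(y,z)]\,dz, \tag{3.14}$$

as a principal value along a vertical line to the right of $\xi$.

*Step 1: inversion.* Suppose that

$$\Delta_y\le c_2,\qquad\tau(y)\le c_3t, \tag{3.15}$$

where $c_3$ is chosen so that $C\tau(y)\le t/2$ in (3.12). To the left of the vertical line, the integrand is then $O(e^{t\operatorname{Re}z/2}/|z|)$ at infinity in $\Sigma_1$, for fixed $t$. We may therefore move the path to the boundary of $\Sigma_1$, replacing the part $|\zeta|\le\rho_t:=\rho\min\{1,t^{-1/2}\}$ by a semicircle in the $\zeta$-plane.

For $t<1$ we take the right semicircle. For $t\ge1$ we take one on which $(tw(\xi)-y)\operatorname{Re}\zeta\le0$. If this is the left semicircle, we collect a residue at $z=\nu$, which is $O(\Delta)$ by (3.11).

Along the new path $|T(z)\,dz|\le C|d\zeta|/|\zeta|$, and in both cases $e^{(\xi-\nu)t}\le C$. On the semicircle,
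$$t\operatorname{Re}(z-\xi)-y\operatorname{Re}\zeta\le(tw(\xi)-y)\operatorname{Re}\zeta+t\rho_t^2/2\le C .$$
By (3.11), the semicircle contributes $O(\Delta)$.

On the boundary of $\Sigma_1$, substitution in $z-\xi=w(\xi)\zeta+\zeta^2/2$ gives $\operatorname{Re}(z-\xi)\le-c|\zeta|^2$. By (3.12), the rest of the path contributes at most
$$C\Delta\int_{\rho_t}^\infty(1+s^2)e^{-cts^2}\frac{ds}s\le C\Delta(1+1/t).$$
Thus, under (3.15),

$$|G(y,t)-H(y,t)|\le C\Delta(1+1/t). \tag{3.16}$$

*Step 2: the far tail.* The density of $\widetilde X(s)$ can be written as
$$e^{\xi s-kx}(2\pi s)^{-1/2}e^{-(x-w(\xi)s)^2/(2s)} .$$
Insert this in the analogue of (2.1) and use $\eta q\le\nu$. For $x\ge0$, the density $f(x,t)$ of $X(t)$ is then at most $e^{-kx}+W_\nu(x)$ if $t\ge1$. It is at most $Ct^{-1/2}e^{-kx-x^2/(4t)}$ if $t<1$. In both cases,

$$f(x,t)\le C(1+t^{-1/2})e^{-kx},\qquad H(y,t)\le Ce^{-ky}\min\{1,t/\bar y^2\}. \tag{3.17}$$

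Let $y_*$ be the largest $y$ satisfying (3.15). Either $e^{-ky_*}=\Delta/c_2$, or $\bar y_*\sqrt{\Delta_{y_*}}\ge c_3t/2$. In the latter case $e^{-ky_*}\le C\Delta\bar y_*^2/t^2$. Either way, (3.17) gives $H(y_*,t)\le C\Delta(1+1/t)$. Since $G$ and $H$ are nonnegative and nonincreasing in $y$, the bound (3.16) extends to all $y\ge0$.

*Step 3: return to the original scale.* Let $x\ge0$ and $n=\lfloor x/\varepsilon\rfloor$, so that $P\{\varepsilon N(t)>x\}=G(y_n,t)$. By (3.2), $|e^{-\theta_1y_n}-e^{-\theta_1x}|\le C\delta$. Therefore
$$|e^{-ky_n}-e^{-kx}|\le C\delta^{\min\{1,k/\theta_1\}}\le C\Delta .$$
By (3.17), $|H(y_n,t)-H(x,t)|\le C\Delta(1+t^{-1/2})$. Combined with (3.16), this bounds the error in the right tail.

The left tail is treated by reflection. Since both processes are in operation with probability $1-q(t)$, the theorem follows. $\square$

### 3.3 Lower bound for the transient error

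Let $\Omega(\delta,t_0)$ be the supremum of $K_N(t)$ over all $t\ge t_0$ and all queues satisfying (3.2).

Our examples modify the queue of Di Crescenzo et al. (2012), whose rates are

$$\lambda=\frac{\widehat\lambda}\varepsilon+\frac1{2\varepsilon^2},\qquad\mu=\frac{\widehat\mu}\varepsilon+\frac1{2\varepsilon^2},\qquad\widehat\lambda-\widehat\mu=m. \tag{3.18}$$

We shall use the following observation. Suppose that, from some edge onwards, the rates are constants $\lambda',\mu'$, with $\varepsilon(\lambda'-\mu')\to m'$ and $\varepsilon^2\mu'\to d>0$ as $\varepsilon\to0$. By Proposition 2.1, $\psi=1/S_n(z)$ is constant there. By (2.3), it solves $\lambda'\psi=z+\mu'\psi/(1+\psi)$. Hence, for $z>0$,

$$\frac{u_n}{u_{n-1}}=\frac1{1+\psi},\qquad\frac\psi\varepsilon\to\vartheta,\qquad\text{where }\ d\vartheta^2+m'\vartheta=z,\ \ \vartheta>0. \tag{3.19}$$

For the rates (3.18) we have $\vartheta=\theta$. In particular, the unmodified queue has $\delta_N(z)\to0$ for every $z>0$.

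**Theorem 3.2.** *Let $m\in\mathbb R$, $0<\nu_1<\nu_2$ and $\nu,\eta>0$, with $\nu\ne\nu_1$. For all $0<\delta\le1$ and $t_0>0$,*
$$\Omega(\delta,t_0)\asymp\min\Big\{1,\ \frac\delta{t_0}+\delta^{\gamma(\nu)}\Big\}.$$

**Proof.** The upper bound follows from Theorem 3.1. For the lower bound we use two examples.

*Example 1: a delay at the origin.* Let $M=|m|+1$ and $0<h\le1$. Keep the rates (3.18), except that
$$\lambda_0=\mu_0=\frac1{2h},\qquad\mu_1=\frac{M-m}{2\varepsilon},\qquad\lambda_{-1}=\frac{M+m}{2\varepsilon}.$$
As $\varepsilon\to0$, Eqs. (2.3) and (3.19) give
$$\frac{\lambda_0}{S_0}\to z+\frac{(M-m)\theta}2=\frac{\theta(w+M)}2,\qquad\frac{\mu_0}{S_0^-}\to\frac{\theta^-(w+M)}2 .$$
Put $g=hz(1+M/w)$. By (2.4), $\pi_0(z)\to g/(1+g)$, and both tails converge uniformly to those of $W_z/(1+g)$.

For small $\varepsilon$ we therefore have $\delta_N(\nu_i)\le Ch$, while $\delta_N(\nu)\ge\pi_0(\nu)/2\ge ch$. For any queue,

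$$\liminf_{t\to\infty}K_N(t)\ge\frac\eta{\eta+\nu}\,\delta_N(\nu). \tag{3.20}$$

Taking $h=c\delta$ shows that $\Omega(\delta,t_0)\ge c\delta$ for all $t_0$.

We next consider small times. For fixed $x>0$, the functions $t\mapsto P\{\varepsilon N(t)>x\}-H(x,t)$ are uniformly bounded, and their Laplace transforms converge. They therefore converge weak-$*$ in $L^\infty(0,\infty)$ to the continuous function

$$J(x,t)=-\frac1{2\pi i}\int_\Gamma e^{(z-\nu)t}\,T(z)\,\frac g{1+g}\,v(x,z)\,dz .$$

Here $\Gamma$ is the path used for $t<1$ in Theorem 3.1. This inversion is valid because $g\in\mathcal C_z$ on $\Sigma$, so that $|1+g|\ge c(1+|g|)$.

On $\Gamma$ we have $|v|\le C$ and $g/(1+g)=h(z-\nu)+O(hL+h^2L^4)$. Hence, uniformly for $x>0$ and $t<1$,
$$J(x,t)=-h\,\partial_tH(x,t)+O(ht^{-1/2}+h^2t^{-2}).$$
By the analogue of (2.1),
$$\partial_tH(x,t)=e^{-\nu t}\,\frac{x+mt}{2\sqrt{2\pi}\,t^{3/2}}\,e^{-(x-mt)^2/(2t)}+O(1).$$
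So there is $c_4$ such that $|J(\sqrt t,t)|\ge ch/t$ whenever $t\le c_4$ and $h\le c_4t$.

For $t_0\le c_4$, take $h=c\min\{\delta,t_0\}$ and $x=\sqrt{t_0}$. The norm of $L^\infty(t_0,\infty)$ is weak-$*$ lower semicontinuous, so

$$\Omega(\delta,t_0)\ge c\min\{1,\delta/t_0\}.$$

For $t_0>c_4$ the same inequality follows from $\Omega\ge c\delta$. This completes the proof when $\nu\ge\nu_2$.

*Example 2: a change in the far tail.* Let $\nu<\nu_2$. By reflection we may assume $m\ge0$, so that $\gamma(\nu)=\theta(\nu)/\theta_2$.

For the queue (3.18), the ratio $\chi=\pi_{n+1}(\nu_1)/\pi_n(\nu_1)$ is the same for all $n\ge0$, and $\chi=1-\varepsilon\theta_1+o(\varepsilon)$. Fix $x_*>0$. For $n\ge n_*=\lceil x_*/\varepsilon\rceil$, replace the rates by
$$\lambda_n=\lambda+\mu\chi,\qquad\mu_{n+1}=2\mu .$$
Under the old steady state at rate $\nu_1$, the net flow across every edge is unchanged. The rates are bounded, so this law is also the unique steady state of the new queue. Thus $\delta_N(\nu_1)\to0$.

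The old and new birth-death processes can be run together until they reach $n_*$. The probability that this happens before an independent exponential time of rate $\nu_2$ is the ratio $\pi_{n_*}(\nu_2)/\pi_0(\nu_2)$ for the old queue. It tends to $e^{-\theta_2x_*}$. Choosing $e^{-\theta_2x_*}=\delta/2$ therefore ensures (3.2) for small $\varepsilon$.

At rate $\nu$, Eq. (3.19) shows that the ratio of the new tails at $x_*+1$ and at $x_*$ tends to $e^{-\vartheta}$, where
$$\vartheta^2+(m-\theta_1/2)\vartheta=\nu .$$
Since $\theta(\nu)^2/2+m\theta(\nu)=\nu$, the equality $\vartheta=\theta(\nu)$ would force $\nu=\nu_1$. Comparing the tails with $v(\cdot,\nu)$ at these two points gives

$$\liminf_{\varepsilon\to0}\delta_N(\nu)\ge\tfrac12\,v(x_*,\nu)\,\big|e^{-\vartheta}-e^{-\theta(\nu)}\big|\ge c\,e^{-\theta(\nu)x_*}. \tag{3.21}$$

The right-hand side is of order $\delta^{\gamma(\nu)}$, and (3.20) completes the proof. $\square$

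At $\nu=\nu_1$, Theorem 3.1 and Example 1 still apply, but we do not claim that the term $\delta^{\gamma(\nu_1)}$ is attained.

## 4 Remarks on the comparison of steady states

Theorem 3.1 determines exactly which queues admit the jump-diffusion approximation of their transient laws.

**Proposition 4.1.** *Fix $m\in\mathbb R$ and $\nu,\eta>0$. Along a sequence of queues, $K_N(t)\to0$ for every $t>0$ if and only if $\delta_N(z)\to0$ for two distinct values $z>0$. In that case the convergence is uniform in $t\ge t_0$, for each $t_0>0$.*

**Proof.** Sufficiency and uniformity follow from Theorem 3.1. Conversely, for $z>\nu$, Eq. (2.2) gives
$$T(z)\delta_N(z)\le\int_0^\infty e^{-(z-\nu)t}K_N(t)\,dt,$$
and dominated convergence applies. $\square$

One rate is not enough. In Example 2 with $x_*$ fixed, the steady state at rate $\nu_1$ is *identical* to that of the queue (3.18), for every $\varepsilon$. However, the argument for (3.21) applies at every other rate, so the transient laws do not converge to those of $X(t)$. A table of steady-state probabilities at one rate cannot distinguish the two queues.

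Finally, Proposition 4.1 does not extend to general jump-diffusions, even if two rates are replaced by any finite number.

**Theorem 4.1.** *Let $\nu_1,\dots,\nu_j>0$. There are a diffusion with unit infinitesimal variance and smooth, compactly supported drift of arbitrarily small supremum norm, and a sequence of queues, with the following properties. The steady states of the queues converge in Kolmogorov distance to those of the corresponding jump-diffusion at each rate $\nu_i$. Yet, for every $\nu,\eta>0$, the transient laws fail to converge to those of the jump-diffusion at some time $t>0$.*

**Proof.** For $b\in C_c^\infty(0,\infty)$, let $\varphi_b(x,z)$ be the steady-state tail, at catastrophe rate $z$, of the diffusion with drift $b$ reflected at $0$. Balance of flow, as in (2.3), gives
$$\tfrac12\varphi_b''-b\varphi_b'=z\varphi_b,\qquad\varphi_b(0,z)=1,\qquad\varphi_b(\infty,z)=0 .$$
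Put $\Lambda_b(z)=-\varphi_b'(0,z)>0$.

Take a small sphere centred at $0$ in a $(j+1)$-dimensional subspace of $C_c^\infty(0,\infty)$. The map $b\mapsto(\Lambda_b(\nu_i))_{i\le j}$ is continuous from this sphere to $\mathbb R^j$. By the Borsuk–Ulam theorem, there is $b\ne0$ on the sphere with
$$\Lambda_b(\nu_i)=\Lambda_{-b}(\nu_i),\qquad i=1,\dots,j.$$

Consider the diffusion on $\mathbb R$ with drift $b(|x|)$, started at $0$. Its right and left steady-state tails are $p(z)\varphi_b$ and $(1-p(z))\varphi_{-b}$. Continuity of the density at $0$ gives
$$p=\frac{\Lambda_{-b}}{\Lambda_b+\Lambda_{-b}}.$$
Thus $p(\nu_i)=1/2$ for every $i$.

The function $\psi=e^{-\int_0^xb}\varphi_b$ solves $\psi''=(2z+b^2-b')\psi$. So $-\Lambda_b(z)$ is the Weyl function $\psi'(0)/\psi(0)$ of the potential $b^2-b'$, at spectral parameter $-2z$. The Borg–Marchenko theorem states that this analytic function determines the potential on the half-line (see Bennewitz 2001). If $p=1/2$ on an interval, then $b^2-b'=b^2+b'$, and hence $b=0$. Therefore $p$ is not identically $1/2$ on any interval.

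Now take queues with
$$\lambda_n=\frac1{2\varepsilon^2}+\frac{b(|n|\varepsilon)}{2\varepsilon},\qquad\mu_n=\frac1{2\varepsilon^2}-\frac{b(|n|\varepsilon)}{2\varepsilon},$$
except that $\mu_1=\lambda_{-1}=\varepsilon$. The process $\widetilde N$ leaves $0$ after a time of mean $\varepsilon^2$, choosing each side with probability $1/2$. It returns by time $t$ with probability at most $\varepsilon t$.

By the standard convergence of birth-death processes to reflected diffusions (Stone 1963), $\varepsilon\widetilde N$ converges to the equal mixture of the two reflected diffusions on the half-lines. The steady-state tails therefore converge uniformly to $\frac12\varphi_b$ and $\frac12\varphi_{-b}$. These agree with the tails of the jump-diffusion at each $\nu_i$.

On the other hand, $P\{N(t)>0\}\to(1-q(t))/2$ for all $t>0$. If the jump-diffusion had these same probabilities for all $t$, then (2.2) would give $p(z)=1/2$ for all $z>\nu$. This is impossible. $\square$
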